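# Deterministic Any-time Variational Bounds for Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree reweighted (TRW) upper bound $Z_{trw}$ on a partition function $Z$ holds with certainty, but may be loose. Importance sampling from the TRW trees tightens it in an any-time fashion and with little memory, but the new bounds hold only with high probability. We show that certainty need not be given up. For every pairwise model and every TRW decomposition, a deterministic any-time algorithm brackets $Z$ within a factor $1+\epsilon$ in time polynomial in the input size and $Z_{trw}/(\epsilon Z)$. Its memory is polynomial in the input size and the logarithm of the running time. Nothing is assumed about the graph, the interaction strengths, the domain sizes or the number of trees. The result extends to junction tree decompositions with factors of fixed arity, and to weighted mini-buckets with one parent. Extending it to mini-buckets with two parents is equivalent to derandomizing promise-BPP.

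## 1 Introduction

Computing the partition function $Z$ of a graphical model is intractable in general, so an approximation is most useful when it comes with bounds. Convex variational methods such as tree reweighted belief propagation [19] give a deterministic upper bound $Z_{trw}$. Larger regions tighten the bound, at a memory cost exponential in the region size. Monte Carlo methods improve with time alone, but their error is hard to certify.

Liu, Fisher and Ihler [10] joined the two approaches. They observed that when the mixture of the TRW trees is used as a proposal, every importance weight is at most $Z_{trw}$. Writing $R=Z_{trw}/Z$, about $R/\epsilon^2$ samples then certify a relative error $\epsilon$. The cost is governed by the quality of the variational bound rather than by treewidth. The price is that the final bounds can fail.

We prove that this price can be avoided. Our algorithm produces nested intervals that always contain $Z$, and it reaches relative width $\epsilon$ in time
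$$(R/\epsilon)^{8}\cdot\mathrm{poly}\big(N,\log(R/\epsilon)\big),$$
where $N$ is the input size. For a fixed domain size, as in Ising and Potts models, the exponent is 4. The algorithm need not know $R$, and after $t$ steps it has used only $\mathrm{poly}(N,\log t)$ memory. Thus every family of models with polynomially bounded $R$, which is the condition under which [10] guarantees a certificate in polynomial time, has a deterministic fully polynomial approximation scheme.

There are two obstacles. First, the importance weight has a sum over all trees in its denominator, so it does not factorize. We replace the AM-GM inequality of [10] by an identity that writes the geometric mean of the trees as an arithmetic mean with complex phases. The phases are products of pairwise factors, and a single angle controls them however many trees there are. Second, we must average these phases under a tree distribution without random numbers and without storing samples. We generate all random bits as parities of one short seed, and choose the parities by an error criterion that can be computed on the tree.

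**Related Work.** Best-first search gives deterministic any-time bounds [12] and has been combined with importance sampling [13], but we know of no bound on its cost that is polynomial in $R$. Correlation decay [20] and polynomial interpolation [1] give deterministic approximations under spatial mixing or zero-freeness conditions. Cosson and Shah [3] bound the worst-case error of TRW itself. For two equally weighted trees, $Z/Z_{trw}$ is their Hellinger affinity. The exact method of [9] for this quantity is exponential in the treewidth of their union, and the deterministic distance approximations of [5] concern product distributions and chains with a common order. De and Servedio [4] approximate threshold probabilities of low-degree polynomials deterministically, with a superpolynomial dependence on the accuracy.

Our tools have several precedents. The identity is the mean value property of an outer function [16, Ch. 17], a device also used in complex interpolation [2]. Deterministic compression of weighted sums inside a sequential computation appears in sequential kernel herding [8] and in the counting algorithms of Yin and Zhang [21]. Our seeds follow the component-by-component approach of quasi-Monte Carlo [17], Luby's search of a pairwise independent space [14], and Nisan's selection of one hash function at a time [15]. Lowering the degree by Cauchy–Schwarz is familiar from generators for polynomials [18].

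**Outline.** Section 2 fixes notation. Section 3 proves the main theorem. Section 4 treats higher order models and weighted mini-buckets, and Section 5 concludes.

## 2 Background

### 2.1 Graphical Models

Let $x=(x_v)_{v\in V}$ consist of $n$ variables, each with at most $d$ values. A graphical model is a product $f(x)=\prod_\alpha f_\alpha(x_\alpha)$ of nonnegative factors, and $Z=\sum_x f(x)$. The *arity* of a factor is $|\alpha|$. The model is *pairwise* if all arities are at most two.

### 2.2 The Tree Reweighted Bound

TRW writes $\log f$ as a convex combination of $K$ tree structured functions. Normalizing each of them gives the representation [10, Eq. (6)]
$$f(x)=Z_{trw}\prod_{j=1}^K p_j(x)^{\rho_j},\qquad \rho_j>0,\quad \sum_j\rho_j=1, \tag{1}$$
where $p_j(x)=\prod_v p_j(x_v\mid x_{\mathrm{pa}_j(v)})$ is a distribution on a rooted spanning tree. Our task is to approximate
$$A=Z/Z_{trw}=\sum_x\prod_j p_j(x)^{\rho_j}.$$

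The input consists of the weights and conditional tables in (1), written as rational numbers of total bit length $N$. Zero entries are allowed, and the decomposition need not be optimal. Rationality costs little, since changing each entry by a factor $e^{\pm\gamma}$ changes $A$ by at most a factor $e^{\pm n\gamma}$. If TRW is specified by pseudo-marginals and edge appearance probabilities, polynomially many trees realizing those probabilities can be found in polynomial time [6].

Let $S$ be the set of $x$ at which every $p_j(x)$ is positive. Then
$$\sum_j|\log p_j(x)|\le N\qquad\text{for all }x\in S. \tag{2}$$
Throughout, $\eta\in(0,1/2]$ is an additive accuracy. The symbol "poly" without arguments denotes a polynomial in $N$ and $\log(1/\eta)$.

### 2.3 Probabilistic Bounds

The proposal of [10] is $q=\sum_j\rho_jp_j$. The AM-GM inequality gives $0\le f/q\le Z_{trw}$, and hence $A\le1$. The empirical Bernstein inequality then certifies relative error $\epsilon$ with $O(R\epsilon^{-2}\log(1/\delta))$ samples and failure probability $\delta$.

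## 3 Derandomized Tree Reweighted Importance Sampling

We begin by making the AM-GM inequality exact. Divide $[0,1]$ into intervals of lengths $\rho_j$ by breakpoints $0=\beta_0<\dots<\beta_K=1$. For $u$ not a breakpoint, let $J(u)$ be the index of the interval containing $u$, and put
$$t_j(u)=\frac1\pi\log\left|\frac{\sin\pi(u-\beta_{j-1})}{\sin\pi(u-\beta_j)}\right|.$$

**Proposition 3.1.** *For all positive numbers $c_1,\dots,c_K$,*
$$\prod_j c_j^{\rho_j}=\int_0^1 c_{J(u)}\prod_j c_j^{\,\mathrm i\,t_j(u)}\,du. \tag{3}$$

*Proof.* For complex $|z|<1$ define the analytic functions
$$h_j(z)=\int_{\beta_{j-1}}^{\beta_j}\frac{e^{2\pi \mathrm i\theta}+z}{e^{2\pi \mathrm i\theta}-z}\,d\theta
=\rho_j+\frac{\operatorname{Log}(1-ze^{-2\pi \mathrm i\beta_j})-\operatorname{Log}(1-ze^{-2\pi \mathrm i\beta_{j-1}})}{\pi \mathrm i}.$$
They satisfy $h_j(0)=\rho_j$ and $\sum_jh_j=1$.

The real part of the integrand is the Poisson kernel. Hence $\operatorname{Re}h_j\ge0$, and $\operatorname{Re}h_j(re^{2\pi \mathrm iu})\to\mathbf 1[J(u)=j]$ as $r\uparrow1$ whenever $u$ is not a breakpoint. The closed form, together with $|1-e^{2\pi \mathrm iy}|=2|\sin\pi y|$, shows that the imaginary part tends to $t_j(u)$.

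The function $H=\exp(\sum_jh_j\log c_j)$ is analytic, and $|H|\le\max_jc_j$. By the mean value property, $H(0)=\int_0^1H(re^{2\pi \mathrm iu})\,du$. Letting $r\uparrow1$ gives (3) by dominated convergence. □

Taking absolute values inside (3) recovers the AM-GM inequality. Keeping the phases, we define
$$F_u(x)=\prod_j\prod_v p_j(x_v\mid x_{\mathrm{pa}_j(v)})^{\,\mathrm i\,t_j(u)},$$
with the convention $0^{\mathrm it}=0$ for all real $t$. Applying (3) with $c_j=p_j(x)$ and summing over $x\in S$ yields
$$A=\int_0^1g(u)\,du,\qquad g(u)=\mathbb E_{x\sim p_{J(u)}}F_u(x). \tag{4}$$
When $u$ is uniform, the sample $x$ in (4) has exactly the mixture distribution of [10]. The weight is different: *$F_u$ is a product of pairwise factors of modulus at most one.*

**Integrating over the Angle.** Although $g$ oscillates near the breakpoints, few evaluations are needed.

**Lemma 3.2.** *In time* poly *one can compute rational nodes $u_1,\dots,u_Q$ and nonnegative weights $\lambda_1,\dots,\lambda_Q$ of total at most one, such that $Q=O(KN\log^2(1/\eta))$ and $|A-\sum_\ell\lambda_\ell\, g(u_\ell)|\le\eta/2$.*

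*Proof.* Let $u_0\in(0,1)$ be at distance $\delta>0$ from the nearest breakpoint, and consider the complex disc $|u-u_0|\le\delta/(2N)$. Since 0 and 1 are breakpoints, every $u-\beta_j$ stays at distance at least $\delta/2$ from the integers on this disc.

There is an absolute constant $C$ with $|\cot\pi y|\le C/\mathrm{dist}(y,\mathbb Z)$ for $|\operatorname{Im}y|\le1/4$. So
$$t_j'(u)=\cot\pi(u-\beta_{j-1})-\cot\pi(u-\beta_j)$$
is analytic on the disc, with modulus at most $4C/\delta$. Therefore $t_j$ continues analytically to the disc with $|\operatorname{Im}t_j|\le2C/N$. By (2), $g$ continues with $|g|\le e^{2C}$.

By Cauchy's estimates, on the disc of half the radius $g$ is within $e^{2C}2^{1-\nu}$ of a polynomial of degree less than $\nu$. The $\nu$-point Gauss–Legendre rule has positive weights and is exact for such polynomials. On a real interval $I$ inside the smaller disc, its error is thus at most $e^{2C}2^{2-\nu}|I|$.

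Discard a piece of length $\eta\rho_j/8$ from both ends of each $[\beta_{j-1},\beta_j]$. This costs at most $\eta/4$ in total, because $|g|\le1$ on the real line. Cut the remainder at its midpoint, and at points whose distances from the nearer endpoint grow by factors of $1+1/(2N)$. This gives $O(KN\log(1/\eta))$ intervals in all, each inside the smaller disc about its own midpoint.

Taking $\nu=O(\log(1/\eta))$ makes the total quadrature error at most $\eta/8$. On these intervals $|g'|\le4CN/\delta$ with $\delta\ge\eta2^{-N}/8$. Rounding the nodes and weights down to poly bits therefore costs at most another $\eta/8$. □

**Sampling from a Single Seed.** It remains to compute $g(u)$. The factors of $F_u$ may form a complete graph, so elimination is of no use. However, if two runs of a tree sampler differ only on a subtree, then all factors outside that subtree are the same in both runs. This lets us bound the effect of changing the sampler on the subtree.

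**Proposition 3.3.** *Let $p$ be a rooted tree distribution. Let $F=\prod_\alpha\psi_\alpha(x_\alpha)$ have complex dyadic factors of modulus at most one and arity at most $k$. Let $N$ be the total size of $p$ and $F$. For fixed $k$, the mean $\mathbb E_pF$ can be computed within $\eta$ deterministically, with* poly *memory, in time*

*i) $(N/\eta)^{C_k}$, where $C_k$ depends only on $k$;*

*ii) $\eta^{-8}\,$*poly*, if $k=2$;*

*iii) $\eta^{-4}n^{\log_2d}\,$*poly*, if $k=2$.*

*Proof.* Give each vertex $v$ a string $\omega_v$ of $\lceil\log_2(2nd/\eta)\rceil$ random bits, read as a number in $[0,1)$. Working down from the root, let $x_v$ be the $\omega_v$-quantile of $p(\cdot\mid x_{\mathrm{pa}(v)})$. Each conditional probability changes by at most $\eta/(2nd)$, so the mean of $F$ changes by at most $\eta/2$. We work with this rounded sampler from now on.

*Step 1: states.* Call a vertex set $B$ *closed* if it is all of $V$, or if it is a union of full subtrees whose roots have a common parent $v_B$. A *state* is a partition of $V$ into blocks with the following data.

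- Each block has an independent uniform *word* in $\mathbb F_2^m$. We write $M=2^m$.
- Each $\omega_v$ is a specified linear function of the word of the block containing $v$.
- Each block is either closed, or a single vertex $v$ for which $\omega_v$ is uniform.

Initially all blocks are singletons. We may increase $m$ at any time by adding unused bits.

If there is more than one block, some two blocks have a closed union. To see this, take a deepest vertex $v$ that is not in a closed block. Its proper descendants are partitioned into closed blocks hanging from $v$. If there are at least two of these, take two of them. Otherwise take the single one together with $\{v\}$.

We prove the following claim by induction on $k$. *In any state with word length $m_0$, the mean of $F$ can be computed within $\eta$ in time $\mathrm{poly}(N,2^{m_0},1/\eta)$ and memory $\mathrm{poly}(N,m_0,\log(1/\eta))$.*

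*Step 2: unary factors.* Let $k=1$. For each closed block $B$ and each value of $x_{v_B}$, average the product of the factors in $B$ over the $M$ possible words. This gives a unary factor on $v_B$, or the answer itself if $B=V$. Sum-product on the remaining vertices completes the calculation. The result is exact, and takes time $M\cdot\mathrm{poly}(N,m)$ and memory $\mathrm{poly}(N,m)$.

*Step 3: removing one bit.* Let $k\ge2$. Choose the least $m\ge m_0$ for which $nm\sqrt{2/M}\le\eta$. Take two blocks with closed union $B$ and with words $s$ and $\tau$. We merge them by replacing the bits of $\tau$, one at a time, by parities of $s$.

Let $b$ be the next bit of $\tau$, and let $r$ denote its later bits. The earlier bits are already functions of $s$. Since $B$ contains all descendants of its vertices, $y=x_{V\setminus B}$ is independent of $(s,b,r)$. Moreover, $x_B$ is determined by $(s,b,r,y_{v_B})$. If $B=V$, omit $y$ throughout.

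Write $F=F_0(y)\,\varphi_{s,b}(r,y)$, where $\varphi_{s,b}$ collects the factors that meet $B$. In the space $L^2$ of the joint law of $(r,y)$, set
$$D_s=\tfrac12(\varphi_{s,0}-\varphi_{s,1}),\qquad\text{so that}\quad\|D_s\|\le1.$$
For $a\in\mathbb F_2^m$ we have $\varphi_{s,a\cdot s}=\frac12(\varphi_{s,0}+\varphi_{s,1})+(-1)^{a\cdot s}D_s$. Substituting $b=a\cdot s$ therefore changes the mean of $F$ by
$$\mathbb E_{r,y}\Big[F_0(y)\,\frac1M\sum_s(-1)^{a\cdot s}D_s(r,y)\Big].$$
Since $|F_0|\le1$, Cauchy–Schwarz bounds the modulus of this change by $\sqrt{\Delta(a)}$, where
$$\Delta(a)=\frac1{M^2}\sum_{s,s'}(-1)^{a\cdot(s+s')}\operatorname{Re}\langle D_s,D_{s'}\rangle. \tag{5}$$

Averaging (5) over $a$ leaves only the terms with $s=s'$, so the average is at most $1/M$. More generally, fix the first $\ell$ coordinates of $a$ and average over the others. This leaves the $2^\ell M$ terms in which $s$ and $s'$ agree beyond coordinate $\ell$.

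Suppose the inner products are available within $\gamma=1/(2mM)$. Then each conditional average is also available within $\gamma$. Fix the coordinates of $a$ in turn, each time choosing the value with the smaller estimate. Each choice raises the true conditional average by at most $2\gamma$. After $O(M^2)$ inner product evaluations we obtain $a$ with
$$\Delta(a)\le 1/M+2m\gamma=2/M. \tag{6}$$

*Step 4: the inner products.* Each $\langle D_s,D_{s'}\rangle$ is a signed average of four quantities of the form
$$\langle\varphi_{s,b},\varphi_{s',b'}\rangle=\mathbb E_r\sum_c\mathbb E_y\Big[\mathbf 1[y_{v_B}=c]\;\varphi_{s,b}(r,y)\,\overline{\varphi_{s',b'}(r,y)}\Big]. \tag{7}$$
Enumerate $r$ and $c$. Once they are fixed, both configurations on $B$ are known. Every factor of $\varphi$ meets $B$, so each loses at least one argument. The bracket in (7) is thus a product of factors in $y$ of arity at most $k-1$ and modulus at most one.

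The law of $y$ is the same as in the state from which the current merge started. Apply the induction hypothesis to that state with accuracy $\gamma/d$. At most $Md$ such calls give (7) within $\gamma$.

*Step 5: error and cost.* After at most $n-1$ merges there is a single block, and we average $F$ over its $M$ words. Fewer than $nm$ bits were replaced, so (6) bounds the total error by $nm\sqrt{2/M}\le\eta$.

We made $O(nmdM^3)$ calls at arity $k-1$, each on an instance of size polynomial in $N$. The time is therefore polynomial for fixed $k$. The recursion has depth $k$, and each level stores only its factors, the linear maps, counters and running sums. Inner products are recomputed whenever they are needed. All arithmetic is exact, on dyadic numbers of $\mathrm{poly}(N,m_0,\log(1/\eta))$ bits. This proves the claim.

Applying the claim to the initial state with accuracy $\eta/2$ gives i). There $M=\eta^{-2}\,$poly. For $k=2$ each call costs $M\cdot$poly by Step 2, so the total is $M^4\cdot$poly. This gives ii).

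*Step 6: small domains.* For iii), introduce one new word $s$, with $M=\eta^{-2}\,$poly as above. Replace every bit of every $\omega_v$ directly by a parity of $s$. Visit the vertices in post-order, always entering the largest child subtree first, and treat each $\omega_v$ from its most significant bit.

While $v$ is being treated, let $B$ consist of $v$ and all earlier vertices, and let $r$ be the later bits of $\omega_v$. The set $B$ contains all descendants of its vertices. Steps 3 and 4 apply with $v_B$ replaced by the set $U$ of vertices outside $B$ that have a child in $B$.

Every vertex of $U$ is an ancestor of $v$. At each such ancestor other than $\mathrm{pa}(v)$, the path to $v$ enters a child that is not the first, so the subtree size at least halves. Hence $|U|\le1+\log_2n$, and $y_U$ has at most $d\,n^{\log_2d}$ values.

For fixed $y_U$, the two configurations in (7) depend on $r$ only through their values at $v$. These values are constant on each of at most $2d$ explicit intervals of $r$. Finally, $y$ follows the original rounded sampler, so its unary means take poly time by sum-product. Each inner product therefore costs $n^{\log_2d}\,$poly, and $O(nmM^2)$ of them are needed. The error and memory bounds are as in Step 5. □

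**Deterministic Any-time Bounds.** Combining these results gives our main theorem.

**Theorem 3.4.** *Given any representation (1) and any $\eta$, a deterministic algorithm computes a number $\hat A$ with*
$$|\hat A-Z/Z_{trw}|\le\eta$$
*in time $\min\{\eta^{-8},\ \eta^{-4}n^{\log_2d}\}\cdot\mathrm{poly}(N,\log(1/\eta))$ and memory $\mathrm{poly}(N,\log(1/\eta))$.*

*Proof.* At each node $u_\ell$ of Lemma 3.2, round the factors of $F_{u_\ell}$ toward zero to complex dyadic numbers, with error at most $\eta/(4N)$ per entry. There are at most $N$ factors, all of modulus at most one, so the product changes by at most $\eta/4$. Proposition 3.3 with accuracy $\eta/4$ then gives $g(u_\ell)$ within $\eta/2$. Let $\hat A$ be the real part of the weighted sum of these estimates. □

**Corollary 3.5.** *Run this algorithm with $\eta=\frac12,\frac14,\dots$, and report the intersection of $[0,Z_{trw}]$ with all the intervals $Z_{trw}[\hat A-\eta,\hat A+\eta]$ obtained so far.*

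*i) Every reported interval contains $Z$, and the memory used in the first $t$ steps is $\mathrm{poly}(N,\log t)$.*

*ii) If $Z>0$ and $\epsilon\in(0,1]$, the ratio of the endpoints is at most $1+\epsilon$ after time $(R/\epsilon)^8\,\mathrm{poly}(N,\log(R/\epsilon))$. For fixed $d$ the exponent 8 can be replaced by 4.*

*Proof.* i) Containment is Theorem 3.4. A round takes at least $1/\eta$ steps, so $\log(1/\eta)=O(\log t)$.

ii) The first round with $\eta\le\epsilon A/4$ has $\eta>\epsilon A/8$. Its endpoint ratio is at most $1+2\eta/(A-2\eta)\le1+\epsilon$. Sum the costs up to this round. □

The same proof applies when $F_u$ is multiplied by $\mathbf 1[x_v=c]$. It therefore also bounds every marginal probability within additive error $\epsilon$, in the same time and memory.

## 4 Higher Order Models and Weighted Mini-buckets

Tighter convex bounds replace spanning trees by junction trees. The exponent of our algorithm depends on the arity of their factors, but not on their width.

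**Proposition 4.1.** *Fix $k$. Suppose that (1) holds, where each $p_j$ is given both as a product of rational factors of arity at most $k$ and by the conditional tables of a junction tree. Let $N$ count both descriptions. Then $A$ can be computed within $\eta$ deterministically, in time $(N/\eta)^{O_k(1)}$ and with* poly *memory. For $k=2$ the time is $\eta^{-8}\,$*poly*.*

*Proof.* Define $F_u$ by raising each factor of $p_j$ to the power $\mathrm it_j(u)$. Equations (2) and (4) and Lemma 3.2 are unchanged. Regard the cliques of $p_{J(u)}$ as the variables of a tree distribution, and read each original variable from one designated clique. Every factor of $F_u$ then depends on at most $k$ clique variables, and its table has at most $N^k$ entries. Apply Proposition 3.3 as in Theorem 3.4. □

Weighted mini-bucket elimination [11] gives a different representation [10, Eq. (10)],
$$f(x)=Z_{wmb}\prod_v\prod_\ell b_{v\ell}(x_v\mid x_{\mathrm{pa}_\ell(v)})^{\rho_{v\ell}},\qquad\rho_{v\ell}>0,\quad\sum_\ell\rho_{v\ell}=1. \tag{8}$$
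Here the $b_{v\ell}$ are conditional distributions, and all parents precede their children in a common order. The proposal $\prod_v\sum_\ell\rho_{v\ell}b_{v\ell}$ has importance weights at most $Z_{wmb}$ [10, Prop. 4.1]. It is a mixture of exponentially many Bayesian networks. These networks have few parents per variable, but need not have small treewidth, and this determines how far derandomization can go.

Write prP and prBPP for the promise problems solvable in deterministic and in bounded-error randomized polynomial time.

**Proposition 4.2.** *i) If all parent sets in (8) have size at most one, then Theorem 3.4 and Corollary 3.5 hold with $Z_{wmb}$ in place of $Z_{trw}$.*

*ii) The following statements are equivalent.*

- *(a) For all representations (8), $Z/Z_{wmb}$ can be computed within $\eta$ in deterministic time $\mathrm{poly}(N,1/\eta)$.*
- *(b) This can be done for $\eta=1/50$ when the variables are binary, the parent sets have size at most two, and $Z_{wmb}/Z\le5/3$.*
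- *(c) $\mathrm{prP}=\mathrm{prBPP}$.*

*Proof.* i) For each $v$, divide $[0,1)$ into consecutive intervals of lengths $\rho_{v\ell}$. The common refinement of these partitions has at most $N$ cells. Each cell selects one $\ell$ for every $v$, and so defines a forest distribution $p_j$. Let $\rho_j$ be the length of the cell. Then $f=Z_{wmb}\prod_jp_j^{\rho_j}$. Joining each forest into a tree, by edges that carry no dependence, gives an instance of (1) of polynomial size.

ii) Clearly (a) implies (b).

Assume (b), and take a Boolean circuit of fan-in two that accepts a fraction $\pi_0$ of its inputs. Give each input the uniform table and each gate its deterministic conditional table, all with weight one. Add a last variable $z$ with two tables of weight $1/2$,
$$b_1(z\mid x_{out})=\mathbf 1[z=x_{out}],\qquad b_2(0)=\tfrac9{25},\quad b_2(1)=\tfrac{16}{25}.$$
This is a representation (8) with $Z_{wmb}=1$ and $Z=(3+\pi_0)/5$. So (b) determines $\pi_0$ within $1/10$. Applying this to the circuit that simulates a randomized algorithm on a given input proves (c).

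Assume (c). By the bounded weights of [10] and Hoeffding's inequality, distinguishing $Z/Z_{wmb}\ge\theta+\eta$ (accept) from $Z/Z_{wmb}\le\theta$ (reject) is in prBPP, with $\lceil1/\eta\rceil$ given in unary. Run a deterministic algorithm for this problem at $\theta=-\eta,0,\eta,\dots$, up to the first value that is at least 1. The largest accepted $\theta$ satisfies $\theta<Z/Z_{wmb}<\theta+2\eta$, which proves (a). □

Statement (c) implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [7]. Extending part i) to two parents would therefore prove this circuit lower bound.

## 5 Conclusion

The probabilistic bounds obtained by sampling from a TRW decomposition can be made deterministic at a polynomial cost in time. They remain any-time, and their memory grows only polylogarithmically with the running time. For general mini-bucket representations, even matching the polynomial time bound is equivalent to $\mathrm{prP}=\mathrm{prBPP}$.

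Our results are theoretical. The fourth power of $Z_{trw}/Z$ is well above the linear cost of sampling, and the exponent grows with the arity of the factors. Whether a deterministic algorithm can attain the linear dependence remains open.
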